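# A short proof of the uniform rates for local Fréchet regression, with a correction for oversmoothing bandwidths

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Local Fréchet regression extends local linear smoothing to responses in a metric space. We give a short proof of the uniform convergence theorem of Chen and Müller (2022) for this method. A single expectation is bounded by symmetrization and Dudley's inequality, and all other steps are deterministic. The bias bound and the overall rate follow under the original assumptions, and the same argument improves the overall rate. The separate bound for the stochastic part needs a correction: a counterexample shows that, as printed, it fails for large bandwidths. We prove it for all bandwidths under the entropy condition that the original proof actually uses. Under the printed condition we prove it for a range of bandwidths whose exponent is sharp in the case of quadratic growth.

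KEY WORDS: Random objects, Local linear smoothing, Metric entropy, Rates of convergence, Symmetrization.

## 1. Introduction

Networks, distributions and covariance matrices are often treated as points of a metric space, where expectations are replaced by Fréchet means (Fréchet, 1948). For such responses, Petersen and Müller (2019) introduced local Fréchet regression and derived pointwise rates; see also Schötz (2022). Rates that are uniform in the predictor were obtained in Theorem 1 of Chen and Müller (2022), the subject of this paper. We follow the arXiv version of that work.

The original proof has several stages. The weights are controlled by adapting results of Silverman (1978) and Mack and Silverman (1982). Uniform consistency is deduced from pointwise consistency and asymptotic equicontinuity. Bracketing numbers are then bounded for a class indexed jointly by time and by a moving ball, which requires a modulus of continuity for its center. Finally, the bias and the stochastic part are each treated by peeling.

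Later work concerns other predictor spaces. Im and Jeon (2026) treat Riemannian predictors under empirical process conditions on kernel classes. Im (2026) treats products of spheres under an entropy condition on a neighborhood of the regression function. Both obtain the classical sup-norm rate under quadratic growth, so that rate is not new. We know of no earlier short proof in the original setting.

The argument given here writes the objective function as a rational function of five kernel averages. These are controlled at polynomially many times and radii by one random variable. The estimate and its population version at any time are then compared with the same fixed point, the population minimizer at the nearest grid time. This removes the need for bracketing, weak convergence, continuity of the minimizers and outside results on kernel estimators.

The individual devices are familiar. Polynomial grids are classical in kernel smoothing, as are dyadic radii in M-estimation (van der Vaart and Wellner, 1996, Section 3.2). Bounding the random variance after symmetrization by the supremum itself is used for kernel estimators by, among others, Giné and Guillou (2001). Our counterexample uses bumps with free signs, in the spirit of the lower bounds of Birgé and Massart (1993). It concerns a different issue from the failure of the entropy condition in Wasserstein space found by Im, Jeon and Park (2026).

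Section 2 states the rates and Section 3 the counterexample. The rates are proved in Section S.1 of the Supplementary Material. Section S.2 serves only to show that the correction is necessary.

## 2. Uniform Rates for the Bias and Stochastic Parts

Let $(\mathcal M,d)$ be a totally bounded metric space of diameter $D$, and let $\mathcal T=[0,\tau]$. Write $F$ for the law of a pair $(U,V)$ in $\mathcal T\times\mathcal M$, and $F_m$ for the empirical law of $m$ independent copies $(U_j,V_j)$. For a kernel $K$ and a bandwidth $b=b(m)$, put
$$
k_{l,t}(u)=\frac1b K\Big(\frac{u-t}{b}\Big)\Big(\frac{u-t}{b}\Big)^l,\qquad \ell_z(v)=d^2(v,z).
$$
For $Q\in\{F,F_m\}$, let $Q[\cdot]$ denote integration. The local linear smoother of a bounded measurable function $h$ of the response is
$$
\Lambda_t^Q h=\frac{Q[k_{2,t}]\,Q[k_{0,t}h]-Q[k_{1,t}]\,Q[k_{1,t}h]}{Q[k_{0,t}]\,Q[k_{2,t}]-Q[k_{1,t}]^2}. \tag{1}
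$$
The conditional Fréchet mean $\nu(t)$, its localized version $\tilde\nu_b(t)$ and the estimate $\hat\nu_m(t)$ are the respective minimizers over $z\in\mathcal M$ of
$$
L(z,t)=\mathbb E[\ell_z(V)\mid U=t],\qquad \tilde L_b(z,t)=\Lambda_t^F\ell_z,\qquad \hat L_m(z,t)=\Lambda_t^{F_m}\ell_z .
$$

Let $B_r(z)$ denote a ball and $N(\epsilon,B,d)$ a covering number. The assumptions of Chen and Müller are as follows.

**(K0)** $K$ is a symmetric, uniformly continuous probability density, and $\int K(x)x^4dx$ and $\int K(x)^2x^6dx$ are finite. On $\{K>0\}$ it has a bounded derivative, and $\int x^2|K'(x)|\sqrt{|x\log|x||}\,dx<\infty$.

**(R0)** $U$ has a density $f_U$ that is bounded away from zero, and conditional densities $f_{U|V}(\cdot,z)$, $z\in\mathcal M$. All of these are continuous on $\mathcal T$ and twice continuously differentiable in its interior, with a common bound on the second derivatives. The maps $t\mapsto P(V\in E\mid U=t)$, $E$ open, are continuous, and the maps $L(z,\cdot)$ are equicontinuous.

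**(R1)** For each $t$, the three minimizers exist and are unique, almost surely in the case of $\hat\nu_m(t)$. For each $\epsilon>0$ there is $c>0$ such that, simultaneously for all $t$, each objective function exceeds its minimum by at least $c$ at distances greater than $\epsilon$ from its minimizer. For $\tilde L_b$ this is required for small $b$, and for $\hat L_m$ with probability tending to one.

**(R2)** As $r\to0$,
$$
\int_0^1\sup_{t\in\mathcal T}\sqrt{1+\log N(r\epsilon,B_r(\nu(t)),d)}\,d\epsilon=O(1).
$$

**(R3)** There are $c_1,c_2,r_1,r_2>0$ and $\beta_1,\beta_2>1$ such that, for all $t$ and all small $b$,
$$
\begin{aligned}
L(z,t)-L(\nu(t),t)&\ge c_1d(z,\nu(t))^{\beta_1}&&\text{if } d(z,\nu(t))<r_1,\\
\tilde L_b(z,t)-\tilde L_b(\tilde\nu_b(t),t)&\ge c_2d(z,\tilde\nu_b(t))^{\beta_2}&&\text{if } d(z,\tilde\nu_b(t))<r_2 .
\end{aligned}
$$

Chen and Müller write the last inequality with a limit inferior as $b\to0$ and use it in the form above. The weaker reading is treated at the end of Section S.1. Their proof also uses the following condition.

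**(R2′)** For some $r_0>0$, the integral $\int_0^1\sqrt{1+\log N(r\epsilon,B_r(\tilde\nu_b(t)),d)}\,d\epsilon$ is bounded over $r\le r_0$, $t\in\mathcal T$ and small $b$.

They deduce it from (R2) through an inclusion $B_\delta(\tilde\nu_b(t))\subset B_{C\delta}(\nu(t))$ for all $\delta>0$. Such an inclusion holds only if $\tilde\nu_b(t)=\nu(t)$, and in general (R2) does not imply (R2′). Both conditions hold for bounded subsets of Euclidean space, such as the correlation matrices.

For $\varepsilon>0$, define
$$
a_m=\max\Big\{(mb^2)^{-1/[2(\beta_2-1)+\varepsilon]},\ \Big(\frac{mb^2}{-\log b}\Big)^{-1/[2(\beta_2-1)]}\Big\},
\qquad \sigma_m=\Big(\frac{\log m}{mb}\Big)^{1/2}.
$$

**Theorem 1.** *Assume (K0), (R0)–(R3), $b\to0$ and $mb^2/(-\log b)\to\infty$. For every $\varepsilon>0$,*
$$
\sup_{t}d(\nu(t),\tilde\nu_b(t))=O\big(b^{2/(\beta_1-1)}\big), \tag{2}
$$
$$
\sup_{t}d(\nu(t),\hat\nu_m(t))=O_P\big(b^{2/(\beta_1-1)}+a_m\big). \tag{3}
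$$
*In particular, for $b\sim m^{-(\beta_1-1)/(2\beta_1+4\beta_2-6+2\varepsilon)}$,*
$$
\sup_{t}d(\nu(t),\hat\nu_m(t))=O_P\big(m^{-1/(\beta_1+2\beta_2-3+\varepsilon)}\big). \tag{4}
$$
*If either (R2′) holds or $(\sigma_mb^{2/(\beta_1-1)})^{1/\beta_2}=O(a_m)$, then also*
$$
\sup_{t}d(\tilde\nu_b(t),\hat\nu_m(t))=O_P(a_m). \tag{5}
$$

The printed theorem consists of (2), (4) and (5), the last without a proviso. The proviso is automatic whenever $b^{2/(\beta_1-1)}=O(a_m)$, which includes the bandwidth in (4). Section 3 shows that (5) is false without it.

Theorem 1 follows from a sharper bound.

**Theorem 2.** *Assume (K0), (R0), (R1), (R3), $b\to0$ and $\sigma_m\to0$. Then (2) holds. If (R2) holds, put $\rho_m=b^{2/(\beta_1-1)}$; if (R2′) holds, one may put $\rho_m=0$. In either case,*
$$
\sup_{t}d(\tilde\nu_b(t),\hat\nu_m(t))=O_P\big(\sigma_m^{1/(\beta_2-1)}+(\sigma_m\rho_m)^{1/\beta_2}\big). \tag{6}
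$$

For $\beta_1=\beta_2=2$ and $b\sim(\log m/m)^{1/5}$, the original assumptions thus give the overall rate $(\log m/m)^{2/5}$, compared with $m^{-1/(3+\varepsilon)}$ in (4).

The constants in the proof depend on $F$ only through those in the assumptions. By conditioning, both theorems therefore extend to a random target trajectory whose realizations satisfy the assumptions with common constants, as in Section 3 of Chen and Müller (2022).

## 3. The Stochastic Part under Oversmoothing

Let $\beta_1=\beta_2=2$ and $b=m^{-\gamma}$ with $0<\gamma<1/2$. Then
$$
(\sigma_mb^2)^{1/2}=(\log m)^{1/4}m^{-(1+3\gamma)/4},\qquad a_m\asymp m^{-(1-2\gamma)/(2+\varepsilon)} .
$$
For $\gamma\ge1/7$, Theorem 1 therefore gives (5) for every $\varepsilon>0$ under the printed assumptions alone. This range is exact.

**Proposition 1.** *Let $0<\gamma<1/7$ and $b=m^{-\gamma}$ for large $m$. There are a compact metric space, a law $F$ and a kernel that satisfy (K0) and (R0)–(R3) with $\beta_1=\beta_2=2$, for which (5) fails for all sufficiently small $\varepsilon>0$.*

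The reason is that $\tilde\nu_b(t)$ can lie at a distance of order $b^2$ from the curve $\nu$. Condition (R2) permits a large cluster of much smaller diameter there, and the estimate can overfit within it.

## Supplementary Material: Proofs

### S.1 Proofs of the Uniform Rates in Section 2

Throughout, $m$ is large and $\|\cdot\|$ is the supremum norm. The positive constants $c,C$ may change from line to line, but do not depend on $m$ or on points of $\mathcal T$ and $\mathcal M$. Note that $\|\ell_z-\ell_y\|\le2D\,d(z,y)$.

We use two textbook facts about independent random signs $e_1,\dots,e_m$.

*Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For a class of bounded functions $g$, and signs independent of the data,
$$
\mathbb E\sup_g|(F_m-F)[g]|\le2\,\mathbb E\sup_g\Big|\frac1m\sum_je_jg(U_j,V_j)\Big| .
$$
Our classes are separable in the supremum norm, so these suprema are measurable.

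*Dudley's inequality* (Vershynin, 2018, Theorem 8.1.6, applied to sums of signs). Let $B$ be a separable metric space and let $\phi:B\to\mathbb R^m$ be $\lambda$-Lipschitz for the Euclidean norm. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$
\sup_{z,y\in B}\Big|\sum_je_j\big(\phi_j(z)-\phi_j(y)\big)\Big|\le C\lambda\Big(\int_0^\infty\sqrt{\log N(\epsilon,B,d)}\,d\epsilon+u\operatorname{diam}B\Big),
$$
where $C$ is universal.

**Lemma S.1.** *Under (K0) and (R0), the following hold for small $b$ and all $s,t\in\mathcal T$.*

*(a) $F[|k_{l,t}|]\le C$ for $l\le3$. For $l\le2$, on $\mathcal T$,*
$$
|k_{l,t}|\le k_{0,t}+k_{2,t}\le C/b,\qquad |k_{l,t}-k_{l,s}|\le Cb^{-4}|t-s| .
$$

*(b) For $Q=F$, the denominator in (1) is at least $c$.*

*(c) $|\Lambda_t^Fh-\mathbb E[h(V)\mid U=t]|\le Cb^2\|h\|$ for bounded measurable $h$.*

*Proof.* (a) The first bound holds because $f_U$ is bounded and $K$ has a fourth moment. By (K0), $K$ is Lipschitz, so for $x\ge0$ we have $K\ge K(x)/2$ on $[x,x+cK(x)]$. Hence $K(x)^2(1+x^4)\le C\int K(y)(1+y^4)\,dy$, and $K(x)(1+x^2)$ is bounded. For the last bound, $K(x)x^l$ is $Cb^{-2}$-Lipschitz on $|x|\le\tau/b$.

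(b) The denominator is the determinant of the quadratic form
$$
(p,q)\mapsto\int_{(\mathcal T-t)/b}K(x)(p+qx)^2f_U(t+bx)\,dx .
$$
Fix $R$ with $\int_0^RK>0$. For $b\le\tau/(2R)$ the range of integration contains $[0,R]$ or $[-R,0]$. As $f_U\ge c$, the form dominates one of two fixed positive definite forms.

(c) A probability density on $\mathcal T$ with second derivative bounded by $C$ is within $C\tau^2$ of its tangent line at $\tau/2$. That line has bounded $L^1$ norm, hence bounded coefficients. So the densities in (R0) and their first derivatives are uniformly bounded, and $f_{U|V}(\cdot,v)/f_U$ has a uniformly bounded second derivative. With $F_V$ the law of $V$, Bayes' formula and Taylor's theorem give
$$
\mathbb E[h(V)\mid U=u]=\int h(v)\frac{f_{U|V}(u,v)}{f_U(u)}\,dF_V(v)=p+q(u-t)+R(u),
$$
where $p=\mathbb E[h(V)\mid U=t]$ and $|R(u)|\le C\|h\|(u-t)^2$. For $Q=F$, this function may replace $h$ in (1). The affine part contributes exactly $p$. By (a) and (b), the remainder contributes at most $C\|h\|b^2F[k_{2,t}+|k_{3,t}|]\le Cb^2\|h\|$. ∎

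*Proof of Theorem 2.* Since $D<\infty$, the separation in (R1) extends (R3) to all $z\in\mathcal M$:
$$
L(z,t)-L(\nu(t),t)\ge c\,d(z,\nu(t))^{\beta_1},\qquad
\tilde L_b(z,t)-\tilde L_b(\tilde\nu_b(t),t)\ge c\,d(z,\tilde\nu_b(t))^{\beta_2}. \tag{S.1}
$$

**The bias.** Let $h=\ell_{\tilde\nu_b(t)}-\ell_{\nu(t)}$, so that $\Lambda_t^Fh\le0$. By (S.1) and Lemma S.1(c),
$$
c\,d(\tilde\nu_b(t),\nu(t))^{\beta_1}\le\mathbb E[h(V)\mid U=t]-\Lambda_t^Fh\le Cb^2d(\tilde\nu_b(t),\nu(t)).
$$
This proves (2).

**One maximal inequality.** Let $\zeta=\nu$ under (R2) and $\zeta=\tilde\nu_b$ under (R2′). In both cases $d(\zeta(s),\tilde\nu_b(s))\le C\rho_m$. Moreover, for some $r_0>0$ and all $r\le r_0$, the integral in Dudley's inequality for $B_r(\zeta(s))$ is at most $Cr$.

Let $\mathcal G$ be an $m^{-5}$-net of $\mathcal T$ with $O(m^5)$ points, and let $\mathcal R=\{2^{-i}r_0:0\le i\le m\}$. By total boundedness, $\mathcal M$ has an $\eta_m$-net $\mathcal N$ of at most $m$ points, with $\eta_m\to0$. For $s\in\mathcal G$, define the uniformly bounded class
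$$
\mathcal H_s=\{1\}\cup\{\ell_z:z\in\mathcal N\}\cup\bigcup_{r\in\mathcal R}\Big\{\frac{\ell_z-\ell_y}{r}:z,y\in B_r(\zeta(s))\Big\},
$$
and put
$$
Z=\max_{s\in\mathcal G}\ \max_{l\le2}\ \sup_{h\in\mathcal H_s}\big|(F_m-F)[k_{l,s}h]\big| .
$$
We claim that
$$
\mathbb EZ\le C\sigma_m. \tag{S.2}
$$

The variable $Z$ is the maximum of $O(m^6)$ terms, each belonging to one function or to one ball. Symmetrize, condition on the data, and let $\kappa^2=\max_{s,l}F_m[k_{l,s}^2]$. For a ball of radius $r$, apply Dudley's inequality to
$$
\phi_j(z)=\frac{k_{l,s}(U_j)\ell_z(V_j)}{mr},\qquad \lambda=\frac{2D\kappa}{r\sqrt m}.
$$
The radius cancels, so the symmetrized term exceeds $C\kappa(1+u)/\sqrt m$ with probability at most $2e^{-u^2}$. The same holds for a single function, by taking a two-point space $B$. By the union bound and integration over $u$, the maximum has conditional expectation at most $C\kappa\sqrt{\log m/m}$.

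Lemma S.1(a) gives $k_{l,s}^2\le Cb^{-1}(k_{0,s}+k_{2,s})$. Because $1\in\mathcal H_s$, it follows that $\kappa^2\le Cb^{-1}(1+Z)$. Therefore
$$
\mathbb EZ\le C\sigma_m\,\mathbb E\sqrt{1+Z}\le C\sigma_m(1+\mathbb EZ).
$$
Since $\mathbb EZ<\infty$ and $\sigma_m\to0$, this proves (S.2).

**The stochastic part.** Fix $M\ge1$. By (S.2), the event $\{Z\le M\sigma_m\}$ has probability at least $1-C/M$. We argue deterministically on this event, and from now on constants may depend on $M$.

Let $t\in\mathcal T$, let $s$ be a nearest point of $\mathcal G$, and let $Q$ be either $F$ or $F_m$. As $b\ge1/m$, Lemma S.1(a) gives
$$
|Q[k_{l,t}h]-F[k_{l,s}h]|\le Cb^{-4}m^{-5}+Z\le C\sigma_m,\qquad h\in\mathcal H_s,\ l\le2 .
$$
The five averages in (1) at $(Q,t)$ are thus within $C\sigma_m$ of those at $(F,s)$. The latter are bounded and give a denominator of at least $c$. Also $Q[|k_{l,t}|]\le Q[k_{0,t}+k_{2,t}]\le C$. Hence
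$$
|\Lambda_t^Qh-\Lambda_s^Fh|\le C\sigma_m\ \text{ for } h\in\mathcal H_s,\qquad
|\Lambda_t^Qh|+|\Lambda_s^Fh|\le C\|h\|\ \text{ for all bounded } h. \tag{S.3}
$$

Let $z$ be any minimizer of $z\mapsto\Lambda_t^Q\ell_z$, and put $y=\tilde\nu_b(s)$ and $\Delta=d(z,y)$. By (S.1) and minimality,
$$
c\Delta^{\beta_2}\le(\Lambda_s^F-\Lambda_t^Q)(\ell_z-\ell_y). \tag{S.4}
$$

We use (S.4) twice. First replace $z$ and $y$ by nearest points of $\mathcal N$. By (S.3), the right side is at most $C(\sigma_m+\eta_m)$. So $\Delta+d(y,\zeta(s))<r_0$ once $m$ exceeds a threshold that depends neither on $t$ nor on the data.

Now let $r$ be the smallest element of $\mathcal R$ greater than $\Delta+d(y,\zeta(s))$. Then $z,y\in B_r(\zeta(s))$, so $(\ell_z-\ell_y)/r\in\mathcal H_s$. By (S.3) and (S.4),
$$
\Delta^{\beta_2}\le C\sigma_mr\le C\sigma_m(\Delta+\rho_m+2^{-m}).
$$
Since $2^{-m}\le\sigma_m^{1/(\beta_2-1)}$ for large $m$, we conclude that
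$$
\Delta\le C\big(\sigma_m^{1/(\beta_2-1)}+(\sigma_m\rho_m)^{1/\beta_2}\big).
$$
For $Q=F_m$ this bounds $d(\hat\nu_m(t),y)$, and for $Q=F$ it bounds $d(\tilde\nu_b(t),y)$. Since $t$ and $M$ were arbitrary, the triangle inequality gives (6). ∎

*Proof of Theorem 1.* We have $mb^2\to\infty$ and, for large $m$,
$$
\sigma_m^2=\frac{b\log(mb^2)-2b\log b}{mb^2}\le\frac{1+\log(mb^2)}{mb^2}.
$$
Hence $\sigma_m\to0$ and $\sigma_m^{1/(\beta_2-1)}=O(a_m)$. Theorem 2 gives (2), and it gives (5) under either proviso. Since
$$
(\sigma_m\rho_m)^{1/\beta_2}\le\max\{\sigma_m^{1/(\beta_2-1)},\rho_m\},
$$
adding (2) and (6) gives (3) with no proviso. For the bandwidth in (4), both $b^{2/(\beta_1-1)}$ and $a_m$ have order $m^{-1/(\beta_1+2\beta_2-3+\varepsilon)}$. ∎

*Remark.* Conclusions (2)–(4) remain true if the second inequality in (R3) holds only up to an additive $o(1)$ as $b\to0$. The proof of (2) does not use that inequality. Letting $b\to0$ in it, using (2) and Lemma S.1(c), shows that $L$ satisfies (S.1) with exponent $\beta=\min\{\beta_1,\beta_2\}$. In (S.4), take $y=\nu(s)$ and replace $\Lambda_s^F$ by $\mathbb E[\,\cdot\mid U=s]$. By Lemma S.1(c), the same two steps give $\Delta^\beta\le C(\sigma_m+b^2)(\Delta+2^{-m})$, which implies (3).

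### S.2 Proof of the Result in Section 3

*Proof of Proposition 1.* **The distribution.** Let $K$ be the Gaussian kernel and let $U$ be uniform on $\mathcal T=[0,1]$. Let $S=\pm1$ with $P(S=1\mid U=t)=1/2+t^2/10$. Let $X'$ and $W$ be uniform on $[2,3]$ and $[0,1]$, independent of each other and of $(U,S)$. Put $X=SX'$ and $V=(X,W)$.

Then $\mathbb E[X\mid U=t]=t^2/2$, and $\theta_b(t):=\Lambda_t^FX=t^2/2+O(b^2)$ uniformly in $t$. With $\mu_l=\int_0^\infty K(x)x^ldx$, formula (1) and the Cauchy–Schwarz inequality give
$$
\frac{\theta_b(0)}{b^2}\to\frac{\mu_2^2-\mu_1\mu_3}{2(\mu_0\mu_2-\mu_1^2)}<0 .
$$

**The space.** In the construction, $m$ runs through the sufficiently large powers of two. Put
$$
\alpha=(1-7\gamma)/8,\qquad p_m=\theta_b(0),\qquad \delta_m=m^\alpha(mb^2)^{-1/2},\qquad n_m=\lceil m^{3\alpha}/b\rceil .
$$
The numbers $p_m$ are negative and tend to zero geometrically. Comparing exponents gives
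$$
\delta_m\sqrt{n_m}=o(b^2),\qquad n_m\delta_m\to0,\qquad n_m=o(mb),\qquad \delta_m^2=o\Big(\frac{n_m}{mb}\Big). \tag{S.5}
$$

For $i\le n_m$, let $\psi_{m,i}(w)$ equal $\sin(2\pi n_mw)$ on $[(i-1)/n_m,\,i/n_m]$ and zero elsewhere. Let $\Xi_m$ consist of the $2^{n_m}$ functions $\delta_m\sum_i\pm\psi_{m,i}$, and put $\Xi=\{\mathbf 0\}\cup\bigcup_m\Xi_m$, where $\mathbf 0$ is the zero function.

Let $\mathcal Y$ be the disjoint union of $[0,1]$, with its usual metric, and $\Xi$, with the supremum metric. Between the two parts set $d_{\mathcal Y}(w,\xi)=1+\xi(w)$. The triangle inequality holds because, by (S.5), every $\xi\in\Xi$ is 1-Lipschitz and bounded by $1/2$.

Choose distinct numbers $x_\xi\in[p_m-\delta_m,p_m]$ for $\xi\in\Xi_m$. With $J=[-3,-2]\cup[2,3]$, define
$$
\mathcal M=(J\times[0,1])\ \cup\ ([-1,1]\times\{\mathbf 0\})\ \cup\ \{(x_\xi,\xi):\xi\in\Xi,\ \xi\ne\mathbf 0\},
$$
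with $d^2((x,y),(x',y'))=(x-x')^2+d_{\mathcal Y}^2(y,y')$. We call the second part the segment. The third part accumulates only at $(0,\mathbf 0)$, so $\mathcal M$ is compact.

**The assumptions.** Conditions (K0) and (R0) are immediate, since the conditional densities of $U$ are proportional to $1/2\pm t^2/10$.

Write $\Lambda_t^{F_m}h=\sum_jw_jh(V_j)$, where $\sum_jw_j=1$, and put $\bar X=\sum_jw_jX_j$. Up to terms free of $(x,y)$, the three objective functions are
$$
(x-t^2/2)^2+G(y),\qquad (x-\theta_b(t))^2+G(y),\qquad (x-\bar X)^2+\hat G(y), \tag{S.6}
$$
where $G(y)=\mathbb E\,d_{\mathcal Y}^2(W,y)$ and $\hat G(y)=\sum_jw_jd_{\mathcal Y}^2(W_j,y)$.

On $\Xi$ we have $G(\xi)=1+\|\xi\|^2/2$. On $J\times[0,1]$, the first two functions in (S.6) exceed $3/2$ for small $b$. Hence $\nu(t)=(t^2/2,\mathbf 0)$ and $\tilde\nu_b(t)=(\theta_b(t),\mathbf 0)$, with quadratic growth on all of $\mathcal M$. This gives (R3) and the population parts of (R1).

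For (R2), let $u\le r<1$. The ball $B_r(\nu(t))$ contains only points of the segment and points $(x_\xi,\xi)$ with $\xi\in\Xi_m$ and $|p_m|<r$. Balls of radius $u$ around a $u/2$-net of its part of the segment also cover those points with $2\delta_m<u$. Covering the others one at a time gives, for all $t$,
$$
\sqrt{1+\log N(u,B_r(\nu(t)),d)}\le\sqrt{1+\log(Cr/u)}+\sum_{m:\,|p_m|<r}\sqrt{n_m}\,\mathbb I(u\le2\delta_m).
$$
By (S.5), the integral of the right side over $0<u<r$ is at most $Cr+C\sum_{|p_m|<r}|p_m|\le Cr$. This is (R2).

The proof of (S.3) used no property of $\hat\nu_m$. Applied with the net $\mathcal N$, it gives $\sup_{z,t}|\hat L_m(z,t)-\tilde L_b(z,t)|=o_P(1)$. Together with the growth of $\tilde L_b$, this yields the empirical separation in (R1).

The minimizer $\hat\nu_m(t)$ exists by compactness. For uniqueness, condition on all $U_j,S_j,W_j$, so that $\hat G$ is fixed and $\bar X$ has no atoms. The concave function $p\mapsto\min_{(x,y)\in\mathcal M}\{x^2-2px+\hat G(y)\}$ is then almost surely differentiable at $\bar X$, so all minimizers have the same coordinate $x$. If $x\in J$, then $y$ is unique, because $\hat G$ is a strictly convex quadratic on $[0,1]$. Otherwise the only possible tie is between $(x_\xi,\xi)$ and $(x_\xi,\mathbf 0)$. The latter can be a minimizer only if $\bar X=x_\xi$, which has probability zero. Thus (R1) holds.

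**The lower bound.** Take $t=0$, and write $n=n_m$ and $\delta=\delta_m$. By Chebyshev's inequality, $F_m[k_{l,0}]\to\mu_l$ in probability for $l\le2$, and $\bar X-p_m=O_P((mb)^{-1/2})=o_P(\delta)$. With probability tending to one, therefore, $|w_j|\le Cm^{-1}(k_{0,0}+k_{1,0})(U_j)$ and
$$
\sum_j|w_j|\le C,\qquad \max_j|w_j|\le\frac{C}{mb},\qquad \frac{c}{mb}\le\sum_jw_j^2\le\frac{C}{mb}. \tag{S.7}
$$
For the lower bound in (S.7), note that $\sum_{U_j>Rb}|w_j|\le CF_m[k_{2,0}]/R\le1/2$ for a large constant $R$. The remaining weights sum to at least $1/2$, and with probability tending to one there are at most $2Rmb$ of them. The Cauchy–Schwarz inequality gives the bound.

Condition on predictors satisfying (S.7), and let $T_i=\sum_jw_j\psi_{m,i}(W_j)$. The summands are independent and centered, so
$$
\mathbb ET_i^2=\frac{\sum_jw_j^2}{2n}\asymp\frac1{nmb},\qquad
\mathbb ET_i^4\le3(\mathbb ET_i^2)^2+\max_jw_j^2\,\mathbb ET_i^2\le C(\mathbb ET_i^2)^2,
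$$
where we used $n=o(mb)$. Hölder's inequality gives $\mathbb E|T_i|\ge c(nmb)^{-1/2}$. Thus $T=\sum_i|T_i|$ satisfies $\mathbb ET\ge c\sqrt{n/(mb)}$ and $\mathbb ET^2\le Cn/(mb)$. By the Paley–Zygmund inequality $P(T\ge\mathbb ET/2)\ge(\mathbb ET)^2/(4\mathbb ET^2)$, we have $T\ge c\sqrt{n/(mb)}$ with probability bounded away from zero.

Suppose that this occurs and that $|\bar X-p_m|\le\delta$. Choose $\xi\in\Xi_m$ with signs opposite to those of the $T_i$. By the last relation in (S.5),
$$
(x_\xi-\bar X)^2+\hat G(\xi)\le1-2\delta T+C\delta^2<1 .
$$
The third function in (S.6) is at least $1$ on the segment, so $\hat\nu_m(0)$ is not on the segment.

Every point off the segment is at distance at least $\delta$ from $\tilde\nu_b(0)=(p_m,\mathbf 0)$. This is clear on $J\times[0,1]$. For $\xi'\in\Xi_{m'}$ with $m'\le m$ we have $\|\xi'\|\ge\delta$, and for $m'>m$ we have $|x_{\xi'}-p_m|\ge cb^2\ge\delta$. Hence, along the powers of two,
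$$
\liminf_m P\Big(d(\tilde\nu_b(0),\hat\nu_m(0))\ge m^\alpha(mb^2)^{-1/2}\Big)>0 .
$$
For $\varepsilon\le4\alpha$ we have $a_m=o\big(m^\alpha(mb^2)^{-1/2}\big)$, so (5) fails. ∎
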